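# Exact Worst-Case Feasibility Rates of Random Projected Proximal and Subgradient Algorithms for Distributed Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the distributed random projected proximal and subgradient algorithms studied by Iiduka can be guaranteed to approach the feasible set. Suppose that $m$ users sample their constraints independently and communicate with doubly stochastic weights over a uniformly connected network, that subgradients are bounded by $M$, and that the constraints are linearly regular with constant $c>1$. For nonsummable, slowly varying step sizes $\alpha_k$, every user's distance to the feasible set is almost surely at most
$$(1+o(1))\,\frac{M\alpha_k\log k}{m\log(c/(c-1))}.$$
For problems with sharp minima, the same bound holds for the distance to the solution set. A one-dimensional linear program attains the bound on every such network.

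When regularity holds for each user separately and $c\ge2$, we also determine the worst-case $L^q$ norm of the feasibility error up to universal constant factors. This is done for constant steps and feasible initial points on every network, and asymptotically for slowly decreasing steps on every fixed network. For the ring of cliques in Iiduka's experiment, the answer is of order $M\alpha_k(c+(cq)^{2/3}+cq/m)$.

**Keywords:** almost sure convergence rate, distributed nonsmooth convex optimization, feasibility error, lower bound, random projection algorithm, random walk among traps

**Mathematics Subject Classification:** 90C15, 90C25, 60F15

## 1 Introduction

In a network without a central server, users who share a constrained optimization problem must solve it through local computation and messages to their neighbors. When the constraints are numerous or are revealed one at a time, even the projection onto a single user's constraint set may be unavailable. *Random projection algorithms* [13, 16] let each user project onto one randomly sampled simple set per iteration. The price is that the estimates are generally infeasible.

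Iiduka [11] presented a proximal and a subgradient algorithm of this kind for nonsmooth convex objectives and showed that they converge almost surely to a solution. The rate analysis in [11] consists of one-step inequalities for the conditional expectations of the *feasibility error* (distance to the feasible set) and the *iteration error* (distance to a solution). It suggests that the two algorithms behave alike and that their speed depends on the step sizes and the number of users, but it gives no decay rate along a trajectory. This paper asks what the best possible feasibility guarantee for these algorithms is, and how it depends on the network.

The distributed algorithm for smooth objectives is due to Lee and Nedić [13]. For centralized random projection methods, rates in expectation appear in [15, 18, 19]. Chakraborty and Nedić [4] show that infeasibility decays geometrically in the number of feasibility updates per iteration. The closest result to our first one is by Law, Walton, and Yang [12]. Using Hajek's drift method [8], they obtain exponential tails at scale $\alpha_k$ for centralized stochastic gradient descent with exact projections on sharp problems. Such tails imply an almost sure $O(\alpha_k\log k)$ bound, but they do not identify its constant. We know of no earlier exact almost sure rate, or two-sided bound on high moments, for distributed random projection algorithms.

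This paper makes two contributions. The first is the exact worst-case almost sure rate (Theorems 3.1 and 3.2). Under the assumptions in Section 2, with nonsummable and slowly varying steps, both algorithms satisfy
$$\limsup_{k\to\infty}\frac{\mathrm d(x_i(k),X)}{\alpha_k\log k}\le \frac{M}{m\log(c/(c-1))},$$
and one example gives equality on every admissible network. Thus the factor $\log k$ cannot be removed, and the users obtain a speedup of exactly $m$ whatever the topology. This speedup is invisible in the mean, which in the same example is asymptotic to $(c-1)M\alpha_k$ for every $m$. For problems with sharp minima, the distance to the solution set obeys the same bound, and the constant does not depend on the sharpness modulus. The result needs only a collective form of the regularity assumption of [11], which allows the users to have different constraint sets.

The second contribution shows where the topology does matter. Under the regularity assumption of [11] with $c\ge2$, we bound the worst-case $L^q$ norm of the feasibility error from above and below by a deterministic confinement time of a random walk on the network (Theorem 4.1). The constants are universal. For slowly varying steps, it follows that the norm is asymptotically at most of order $M\alpha_k(c+(cq)^{2/3}+cq/m)$, with a constant that depends on the weight and connectivity parameters but not on $m$. The ring of cliques used in [11] attains this order (Corollary 5.1). All our lower bounds concern these two algorithms, not arbitrary methods.

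Several ideas come from probability theory. The factor $\log k$ reflects the Erdős–Rényi law for long runs [7]. The majorant in Section 4 is a sum of partition functions of a directed polymer [5], whose large deviations on lattices are studied in [2]. Clearing a region of traps to obtain a lower bound is familiar from [6], and explaining high moments by a small planted structure is in the spirit of [9]. The two-point comparison in Lemma 4.1 is a variant of Hoeffding's [10]. Lemma 2.2 combines Nash's argument [14] with the variance estimate for averaging in [17]. These ingredients are proved below in the form needed.

Section 2 states the problem, the algorithms, and the example. Section 3 proves the almost sure rate, and Section 4 proves the moment bounds. Section 5 evaluates them on concrete networks. Section 6 concludes the paper.

## 2 Preliminaries

### 2.1 Definitions and propositions

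Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^d$. For a nonempty closed convex set $C$, let $P_C$ be the metric projection and $\mathrm d(x,C):=\|x-P_C(x)\|$. For a convex $f\colon\mathbb R^d\to\mathbb R$, let $\partial f$ be its subdifferential, and let $\mathrm{prox}_f(x)$ be the minimizer of $f+\frac12\|\cdot-x\|^2$. We write $\|\xi\|_{L^q}:=(\mathrm E|\xi|^q)^{1/q}$ and $a_+:=\max\{a,0\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive universal constants.

**Proposition 2.1** [1]. *For $C$ and $f$ as above, the following hold.*

(i) *$\|P_C(x)-z\|^2\le\|x-z\|^2-\|x-P_C(x)\|^2$ for all $x\in\mathbb R^d$ and $z\in C$.*

(ii) *$\partial f(x)\ne\emptyset$ for all $x$. The map $\mathrm{prox}_f$ is nonexpansive, and $u=\mathrm{prox}_f(v)$ if and only if $v-u\in\partial f(u)$.*

### 2.2 Main problem and assumptions

User $i\in V:=\{1,\dots,m\}$ has a convex function $f_i\colon\mathbb R^d\to\mathbb R$ and finitely many closed convex sets $X_i^j$ $(j\in I_i)$.

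**Problem 2.1.** *Minimize $f:=\sum_{i\in V}f_i$ over $X:=\bigcap_{i\in V}\bigcap_{j\in I_i}X_i^j$.*

We assume that the solution set $X^\star$ is nonempty and denote the optimal value by $f^\star$. The problem has *sharp minima* if, for some $\sigma>0$,
$$f(x)-f^\star\ge\sigma\,\mathrm d(x,X^\star)\qquad(x\in X).\tag{2.1}$$
This holds whenever $f$ and $X$ are polyhedral [3].

Starting from deterministic points $x_i(0)$, both algorithms of [11] compute
$$v_i(k):=\sum_{j\in V}w_{ij}(k)x_j(k),\qquad x_i(k+1):=P_{X_i^{\Omega_i(k)}}(u_i(k)),$$
where $\Omega_i(k)\in I_i$ is random. They differ in the choice of $u_i(k)$, which uses a step size $\alpha_k>0$.

**Algorithm 2.1 (proximal).** $u_i(k):=\mathrm{prox}_{\alpha_kf_i}(v_i(k))$.

**Algorithm 2.2 (subgradient).** $u_i(k):=v_i(k)-\alpha_kg_i(k)$, where $g_i(k)\in\partial f_i(v_i(k))$.

Let $\mathcal F_k$ be generated by the samples before time $k$. The subgradients $g_i(k)$ are $\mathcal F_k$-measurable.

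**Assumption 2.1.** *There is $M>0$ such that $\|g\|\le M$ for all $i\in V$, $x\in X$, and $g\in\partial f_i(x)$. For Algorithm 2.2, also $\|g_i(k)\|\le M$ for all $i$ and $k$.*

**Assumption 2.2.** *The matrices $W(k):=(w_{ij}(k))$ are deterministic and doubly stochastic with positive diagonals, and their positive entries are at least $w>0$. There is $Q\ge1$ such that, for every $k$, the pairs $(i,j)$ with $w_{ij}(s)>0$ for some $k\le s<k+Q$ form a strongly connected graph.*

**Assumption 2.3.** *The variables $\Omega_i(k)$ $(i\in V,\ k\ge0)$ are mutually independent, and the law of $\Omega_i(k)$ does not depend on $k$.*

We use two forms of linear regularity, with a constant $c>1$.

- **(R1)** $\mathrm d(x,X)^2\le\frac cm\sum_{i\in V}\mathrm E\big[\mathrm d(x,X_i^{\Omega_i(0)})^2\big]$ for all $x\in\mathbb R^d$.
- **(R2)** $\mathrm d(x,X)^2\le c\,\mathrm E\big[\mathrm d(x,X_i^{\Omega_i(0)})^2\big]$ for all $x\in\mathbb R^d$ and all $i\in V$.

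Condition (R2) is the one assumed in [11]. It implies (R1), and it forces $\bigcap_jX_i^j=X$ for every user, which (R1) does not.

In Section 3, the step sizes satisfy
$$\text{(C1)}\ \ \sum_k\alpha_k=\infty,\qquad\text{(C3)}\ \ \frac{\alpha_{k+1}}{\alpha_k}=1+o\Big(\frac1{\log k}\Big).$$
Both hold for $\alpha_k=\alpha/(k+1)^\theta$ with $0\le\theta\le1$. The square summability condition (C2) of [11] is not needed. Condition (C3) implies that, for every fixed $H>0$,
$$\alpha_s/\alpha_k\to1\quad\text{uniformly for }|s-k|\le H\log k.\tag{2.2}$$

All lower bounds come from one linear program.

**Example 2.1.** Let $d=1$, $f_i(x):=-Mx$, $X_i^1:=(-\infty,0]$, and $X_i^2:=\mathbb R$. Sample according to Assumption 2.3 with $\Pr\{\Omega_i(k)=1\}=1/c$, and let $x_i(0):=0$. Then $X=(-\infty,0]$ and $X^\star=\{0\}$, and Assumption 2.1, (R2), and (2.1) hold. The two algorithms coincide and read
$$x_i(k+1)=\mathbf 1\{\Omega_i(k)=2\}\,\big(v_i(k)+M\alpha_k\big).\tag{2.3}$$
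In particular, $x_i(k)=\mathrm d(x_i(k),X)=\mathrm d(x_i(k),X^\star)$.

To treat the algorithms together, put $y_i(k):=u_i(k)$ for Algorithm 2.1 and $y_i(k):=v_i(k)$ for Algorithm 2.2.

**Lemma 2.1.** *Under Assumption 2.1, the following hold for all $z\in X$, $i\in V$, and $k\ge0$.*

(i) *$\|x_i(k+1)-z\|\le\|u_i(k)-z\|\le\|v_i(k)-z\|+M\alpha_k$.*

(ii) *$f_i(x)\ge f_i(z)-M\|x-z\|$ for all $x\in\mathbb R^d$.*

(iii) *We have*
$$\begin{aligned}\|x_i(k+1)-z\|^2\le{}&\|v_i(k)-z\|^2-\|u_i(k)-v_i(k)\|^2-\|x_i(k+1)-u_i(k)\|^2\\&-2\alpha_k\big(f_i(y_i(k))-f_i(z)\big)+2M^2\alpha_k^2.\end{aligned}$$

*Proof.* We omit the indices $i$ and $k$. Choose $g\in\partial f_i(z)$. Since $\|g\|\le M$, (ii) follows.

The first inequality in (i) follows from Proposition 2.1(i). The second is immediate for Algorithm 2.2. For Algorithm 2.1, it follows from $z=\mathrm{prox}_{\alpha f_i}(z+\alpha g)$ and nonexpansivity.

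For Algorithm 2.1, Proposition 2.1(ii) gives
$$2\alpha(f_i(u)-f_i(z))\le2\langle v-u,u-z\rangle=\|v-z\|^2-\|u-z\|^2-\|u-v\|^2.$$
For Algorithm 2.2, expanding the square gives
$$\|u-z\|^2\le\|v-z\|^2-2\alpha(f_i(v)-f_i(z))+\|u-v\|^2,$$
where $\|u-v\|\le M\alpha$. In both cases, Proposition 2.1(i) now yields (iii). ∎

Define $\Phi(k,t):=W(k-1)\cdots W(k-t)$ and $h(t):=\sup_{k\ge t}\max_{i,j}[\Phi(k,t)]_{ij}$.

**Lemma 2.2.** *Under Assumption 2.2, $h$ is nonincreasing, and $h(t)\le 1/m+K_1/\sqrt t$ for all $t\ge1$, where $K_1:=4\sqrt Q\,w^{-Q}$.*

*Proof.* Monotonicity holds because the columns of each $W(k)$ sum to one.

Let $P$ be a product of $Q$ consecutive weight matrices, or the transpose of one. Its diagonal entries, and its entries on some strongly connected graph, are at least $w^Q$. For a probability vector $\pi$,
$$\|\pi\|^2-\|P\pi\|^2=\sum_i\sum_{j<l}P_{ij}P_{il}(\pi_j-\pi_l)^2\ge\sum_{i\ne j}P_{ii}P_{ij}(\pi_i-\pi_j)^2.$$
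Put $U(\pi):=\|\pi-\mathbf 1/m\|^2=\|\pi\|^2-1/m$ and $a:=\max_j\pi_j-1/m$. Then $U(\pi)\le a$.

Suppose that $a>0$. At most $2/a$ entries of $\pi$ exceed $1/m+a/2$, and some entry does not. Hence a simple path with at most $2/a$ edges leads from a maximal entry to one that is smaller by at least $a/2$. By the Cauchy–Schwarz inequality, the squared differences along this path sum to at least $a^3/8$. Therefore
$$U(P\pi)\le U(\pi)-w^{2Q}U(\pi)^3/8,$$
which also holds when $a=0$. As long as $U$ is positive, each such multiplication increases $U^{-2}$ by at least $w^{2Q}/4$. After $n$ multiplications, $U\le2w^{-Q}n^{-1/2}$.

An entry of $\Phi(k,2nQ)$ is the inner product of a row $\pi$ of the left half of the product and a column $\pi'$ of the right half. Thus it is at most
$$1/m+\sqrt{U(\pi)U(\pi')}\le 1/m+2w^{-Q}n^{-1/2}.$$
For $t\ge2Q$, take $n:=\lfloor t/(2Q)\rfloor\ge t/(4Q)$. For $t<2Q$, use $h\le1$. ∎

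## 3 Exact almost sure rate

Throughout this section, let
$$\lambda:=m\log\frac c{c-1}.$$

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3, (R1), (C1), and (C3) hold. Let $C:=X$, or let $C:=X^\star$ if (2.1) holds. Then each of Algorithms 2.1 and 2.2 satisfies*
$$\limsup_{k\to\infty}\ \max_{i\in V}\frac{\mathrm d(x_i(k),C)}{\alpha_k\log k}\le\frac M\lambda\quad\text{almost surely.}$$

**Theorem 3.2.** *For every $c>1$, every network satisfying Assumption 2.2, and all step sizes satisfying (C1) and (C3), the iterates in Example 2.1 satisfy, for every $i\in V$,*
$$\limsup_{k\to\infty}\frac{x_i(k)}{\alpha_k\log k}=\frac M\lambda\quad\text{almost surely.}$$

Independence between users is essential for the factor $m$. If the users in Example 2.1 shared one sample per round, they would all follow the trajectory of a single user.

### 3.1 Proof of Theorem 3.1

Put $\bar x(k):=\frac1m\sum_ix_i(k)$ and
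$$D_k:=\min_{z\in C}\Big(\frac1m\sum_{i\in V}\|x_i(k)-z\|^2\Big)^{1/2}.$$
For every $z$, double stochasticity gives
$$\sum_i\|x_i(k)-z\|^2-\sum_i\|v_i(k)-z\|^2=\sum_{i,j}w_{ij}(k)\|x_j(k)-v_i(k)\|^2.\tag{3.1}$$
Together with Lemma 2.1(i) and Minkowski's inequality, this implies
$$D_{k+1}\le D_k+M\alpha_k.\tag{3.2}$$

Call a block of rounds $\{k,\dots,k+B-1\}$ *$\delta$-useful* if
$$\mathrm d\big(\bar x(k),X_i^{\Omega_i(s)}\big)\ge\delta\,\mathrm d(\bar x(k),X)$$
for at least one user $i$ and one round $s$ in the block. The first lemma shows that a single such sample, anywhere in the network, suffices to reduce a large error.

**Lemma 3.1.** *Let $\delta\in(0,1)$, $B\ge Q$, and $\gamma>0$, with $\gamma\le\sigma/(8m)$ if $C=X^\star$. There is a deterministic $K>0$, independent of $k$, with the following property. If the block $\{k,\dots,k+B-1\}$ is $\delta$-useful and $D_k\ge Ka$, where $a:=\sum_{s=k}^{k+B-1}\alpha_s$, then $D_{k+B}\le D_k-\gamma a$.*

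*Proof.* Write $D:=D_k>0$, and let $z\in C$ attain the minimum defining it. All sums over $s$ run over the block. Put
$$\mathcal E:=\frac1m\sum_s\sum_i\Big(\sum_jw_{ij}(s)\|x_j(s)-v_i(s)\|^2+\|u_i(s)-v_i(s)\|^2+\|x_i(s+1)-u_i(s)\|^2\Big).$$
Summing Lemma 2.1(iii) and using (3.1) gives
$$D_{k+B}^2\le D^2-\mathcal E+2M^2a^2-\frac2m\sum_s\alpha_s\sum_i\big(f_i(y_i(s))-f_i(z)\big).\tag{3.3}$$
Let $\eta:=1/2$ if $C=X$, and let $\eta:=\min\{1/2,\sigma/(4mM)\}$ if $C=X^\star$. Put $\epsilon:=\delta\eta/(8mB\sqrt{m/w})$.

*Case 1: $\mathcal E>\epsilon^2D^2$.* Iterating Lemma 2.1(i) gives $\frac1m\sum_i\|y_i(s)-z\|\le D+Ma$ throughout the block. Lemma 2.1(ii) and (3.3) then give
$$D_{k+B}^2\le D^2-\epsilon^2D^2+2MaD+4M^2a^2.\tag{3.4}$$

*Case 2: $\mathcal E\le\epsilon^2D^2$.* Consider the points $x_i(s)$, $v_i(s)$, $u_i(s)$, and $x_i(k+B)$, of which there are at most $4mB$. Join two of them when their squared distance occurs in $\mathcal E$ with a positive coefficient. The positive diagonals connect all points of each user, and $B\ge Q$ connects the users. Each edge has length at most $\epsilon D\sqrt{m/w}$. Thus these points, and also their convex hull, have diameter at most $\delta\eta D/2$.

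The convex hull contains $\bar x(k)$, and $x_i(s+1)\in X_i^{\Omega_i(s)}$. Since the block is useful, it follows that $\mathrm d(\bar x(k),X)\le\eta D/2$. Hence all the points lie within $\eta D$ of $\hat x:=P_X(\bar x(k))$. The definition of $D$ gives $D\le\eta D+\mathrm d(\hat x,C)$, so
$$\mathrm d(\hat x,C)\ge D/2.$$
This is impossible if $C=X$. If $C=X^\star$, then Lemma 2.1(ii) at $\hat x$ and (2.1) give
$$\frac1m\sum_i\big(f_i(y_i(s))-f_i(z)\big)\ge\frac{\sigma D}{2m}-M\eta D\ge2\gamma D.$$
By (3.3),
$$D_{k+B}^2\le D^2-4\gamma aD+2M^2a^2.\tag{3.5}$$

Choose $K\ge\gamma$ so large that, for $D\ge Ka$, the right-hand sides of (3.4) and (3.5) are at most $D^2-2\gamma aD$. This is at most $(D-\gamma a)^2$, which proves the lemma. ∎

The next lemma shows that blocks which are not useful are rare.

**Lemma 3.2.** *For every $\lambda'\in(0,\lambda)$, there is $\delta\in(0,1)$ with the following property. Fix $B\ge1$, and let $b_l$ be the indicator that the block $\{lB,\dots,lB+B-1\}$ is not $\delta$-useful. Then, almost surely, for all large $n$ and all $1\le r\le n$,*
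$$B\sum_{l=n-r}^{n-1}b_l\le\frac{\log n+r}{\lambda'}.$$

*Proof.* Choose $\lambda''\in(\lambda',\lambda)$ and $\delta\in(0,1)$ with $(1-1/c+\delta^2)^m\le e^{-\lambda''}$. For $x\notin X$, put
$$p_i:=\Pr\{\mathrm d(x,X_i^{\Omega_i(0)})\ge\delta\,\mathrm d(x,X)\}.$$
Since $\mathrm d(x,X_i^j)\le\mathrm d(x,X)$, condition (R1) implies $1/c\le\delta^2+\frac1m\sum_ip_i$. The inequality of arithmetic and geometric means gives $\prod_i(1-p_i)\le e^{-\lambda''}$. A block that starts with $\bar x\in X$ is always useful. Hence Assumption 2.3 gives
$$\Pr\{b_l=1\mid\mathcal F_{lB}\}\le e^{-\lambda''B}.$$
By successive conditioning, any $j$ specified blocks all fail to be useful with probability at most $e^{-\lambda''Bj}$. A union bound over the subsets of the $r$ blocks shows that the asserted inequality fails with probability at most
$$2^r\exp\big(-(\lambda''/\lambda')(\log n+r)\big)\le n^{-\lambda''/\lambda'}(2/e)^r.$$
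This is summable over $n$ and $r$, so the Borel–Cantelli lemma applies. ∎

*Proof of Theorem 3.1.* Fix $\lambda'\in(0,\lambda)$ and take $\delta$ from Lemma 3.2. Fix $\gamma$ as in Lemma 3.1, put $\beta:=(M+\gamma)/\lambda'$, and choose an integer $B\ge\max\{Q,2\beta/\gamma\}$. Let $Y_l:=D_{lB}$, and let $a_l$ be the sum of the step sizes in block $l$. Lemma 3.1 and (3.2) give
$$Y_{l+1}\le\max\big\{Y_l+a_l\big((M+\gamma)b_l-\gamma\big),\ (K+M)a_l\big\}.\tag{3.6}$$

We work on the almost sure event of Lemma 3.2. Put
$$e_n:=\alpha_{nB}\log n,\qquad H:=\frac{2(\beta+2)}{\gamma B},\qquad\ell_n:=\lceil H\log n\rceil.$$
By (2.2), $a_l=(1+o(1))B\alpha_{nB}$ uniformly for $n-\ell_n\le l<n$. Since $\beta\le\gamma B/2$, Lemma 3.2 gives, uniformly for $0\le r\le\ell_n$,
$$\sum_{l=n-r}^{n-1}a_l\big((M+\gamma)b_l-\gamma\big)\le\alpha_{nB}\Big(\beta\log n-\frac{\gamma Br}2\Big)+o(e_n).$$
The right-hand side is always at most $\beta e_n+o(e_n)$. For $r=\ell_n$, it is at most $-2e_n+o(e_n)$. Also, $(K+M)a_l=o(e_n)$ in this range. Iterating (3.6) over the last $\ell_n$ blocks therefore gives, for all large $n$,
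$$Y_n\le\max\{Y_{n-\ell_n}-e_n,\ (\beta+\gamma)e_n\}.$$

Put $G_n:=(Y_n-(\beta+\gamma)e_n)_+$. Since $e_{n-\ell_n}/e_n\to1$, there is a random $n_1$ such that, for all $n\ge n_1$, we have $n-\ell_n\ge1$ and
$$G_n\le(G_{n-\ell_n}-e_n/2)_+,\qquad\sum_{l=n-\ell_n}^{n-1}a_l\le2HBe_n.$$
Iterating until the index falls below $n_1$ yields
$$G_n\le\Big(\max_{1\le l<n_1}G_l-\frac1{4HB}\sum_{l=n_1}^{n-1}a_l\Big)_+.$$
By (C1), $G_n=0$ for all large $n$. Using (3.2) between block boundaries, we obtain $\limsup_kD_k/(\alpha_k\log k)\le\beta+\gamma$. Letting $\gamma\downarrow0$ and $\lambda'\uparrow\lambda$ along sequences gives
$$\limsup_{k\to\infty}\frac{D_k}{\alpha_k\log k}\le\frac M\lambda\quad\text{almost surely.}$$

It remains to pass to the individual users. Fix $t\ge1$, and let $z\in C$ attain the minimum in $D_{k-t}$. Iterating Lemma 2.1(i) gives
$$\|x_i(k)-z\|\le\sum_j[\Phi(k,t)]_{ij}\|x_j(k-t)-z\|+M\sum_{s=k-t}^{k-1}\alpha_s\le m\,h(t)D_{k-t}+O(\alpha_k).$$
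The upper limit in the theorem is thus at most $m\,h(t)M/\lambda$. Let $t\to\infty$ and apply Lemma 2.2. ∎

### 3.2 Proof of Theorem 3.2

Theorem 3.1 gives the upper bound. For the lower bound, fix $\theta\in(0,1)$. For each large $n$, choose $\lfloor2^n/\ell\rfloor$ disjoint windows of $\ell:=\lfloor\theta n\log2/\lambda\rfloor$ consecutive rounds in $[2^n,2^{n+1})$.

The probability that all $m\ell$ samples in a window equal $2$ is $e^{-\lambda\ell}\ge2^{-\theta n}$. These events are independent, and their probabilities have an infinite sum. Almost surely, infinitely many of them occur. If this happens in the window $\{k-\ell,\dots,k-1\}$, then (2.3) and (2.2) give
$$\min_ix_i(k)\ge M\sum_{s=k-\ell}^{k-1}\alpha_s=(1+o(1))\frac{\theta M}\lambda\,\alpha_k\log k.$$
Let $\theta\uparrow1$ along a sequence. ∎

## 4 Sharp moment bounds on an arbitrary network

This section assumes (R2) with $c\ge2$. Given a user $i$ and a time $k$, let $(S_r)_{0\le r\le k}$ be the random walk that follows the messages backward in time:
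$$S_0=i,\qquad\mathbf P\{S_{r+1}=l\mid S_r=j\}=w_{jl}(k-1-r).$$
The symbols $\mathbf P$ and $\mathbf E$ refer only to this walk, while $\Pr$ and $\mathrm E$ refer to the other random variables. For $A\subset V\times\{0,\dots,k-1\}$, let $O_t(A)$ be the number of times $r<t$ with $(S_r,r)\notin A$. For $s\ge0$, define the *confinement time*
$$\tau_k(s):=\max_{i\in V}\ \max_{|A|\le s}\ \sum_{t=1}^k\mathbf E\big[(1-1/c)^{O_t(A)}\big],\qquad\tau(s):=\sup_{k\ge1}\tau_k(s).$$
Suppose that the walk is killed with probability $1/c$ at each step outside a shelter of $s$ space-time points. Then $\tau(s)$ is the longest mean lifetime that such a shelter can provide. It depends only on the weights and on $c$. Since $t-|A|\le O_t(A)\le t$,
$$1\le c-1\le\tau(s)\le s+c-1.$$

**Theorem 4.1.** *There is a universal constant $K$ such that the following hold for every $c\ge2$, every real $q\ge1$, and every network satisfying Assumption 2.2. Write $\tau:=\tau(cq)$.*

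(i) *Under Assumptions 2.1 and 2.3 and (R2), for arbitrary step sizes and all $i$ and $k\ge1$, each of Algorithms 2.1 and 2.2 satisfies*
$$\|\mathrm d(x_i(k),X)\|_{L^q}\le Ke^{-k/(K\tau)}\max_j\mathrm d(x_j(0),X)+KM\sum_{t=1}^ke^{-t/(K\tau)}\alpha_{k-t}.$$

(ii) *In Example 2.1 with nonincreasing step sizes, for all $k\ge1$,*
$$\max_i\|\mathrm d(x_i(k),X)\|_{L^q}\ge\tfrac14M\alpha_{k-1}\tau_k(cq).$$

For a constant step $\alpha$ and feasible initial points, the worst-case value of $\sup_{i,k}\|\mathrm d(x_i(k),X)\|_{L^q}$ therefore lies between $M\alpha\tau/4$ and $K^2M\alpha\tau$ on every network. Diminishing steps are treated in Subsection 4.2.

### 4.1 Proof of Theorem 4.1

Define $\rho_j(s)\in[0,1]$ by
$$\rho_j(s)^2:=1-\frac{\mathrm d(u_j(s),X_j^{\Omega_j(s)})^2}{\mathrm d(u_j(s),X)^2},$$
with $\rho_j(s):=0$ if $u_j(s)\in X$. Let $\tilde\rho_j(s)$ be independent variables, also independent of the samples, that equal $1/2$ with probability $1/c$ and $1$ otherwise. For fixed $i$ and $k$, and $0\le t\le k$, put
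$$Z_t:=\mathbf E\prod_{r=0}^{t-1}\rho_{S_r}(k-1-r),\qquad\tilde Z_t:=\mathbf E\prod_{r=0}^{t-1}\tilde\rho_{S_r}(k-1-r).$$

**Lemma 4.1.** *Under the assumptions of Theorem 4.1(i),*
$$\mathrm d(x_i(k),X)\le Z_k\max_j\mathrm d(x_j(0),X)+M\sum_{t=1}^k\alpha_{k-t}Z_t,\tag{4.1}$$
*and $\mathrm E[Z_t^q]\le\mathrm E[\tilde Z_t^q]$ for all $t\le k$.*

*Proof.* Apply Proposition 2.1(i) with $z=P_X(u_j(s))$, and Lemma 2.1(i) with $z=\sum_lw_{jl}(s)P_X(x_l(s))$. This gives
$$\mathrm d(x_j(s+1),X)\le\rho_j(s)\,\mathrm d(u_j(s),X)\le\rho_j(s)\Big(\sum_lw_{jl}(s)\,\mathrm d(x_l(s),X)+M\alpha_s\Big).$$
Iteration gives (4.1).

Every convex nondecreasing function $\varphi$ on $[0,1]$ satisfies
$$\varphi(\rho)\le\varphi(1/2)+\rho^2\big(\varphi(1)-\varphi(1/2)\big).\tag{4.2}$$
For $\rho\le1/2$, this follows from monotonicity. For $\rho\ge1/2$, it follows from convexity and $2\rho-1\le\rho^2$.

Given $\mathcal F_s$, the variables $\rho_j(s)$ $(j\in V)$ are independent, and (R2) gives $\mathrm E[\rho_j(s)^2\mid\mathcal F_s]\le1-1/c$. By (4.2),
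$$\mathrm E[\varphi(\rho_j(s))\mid\mathcal F_s]\le\mathrm E[\varphi(\tilde\rho_j(s))].$$
The quantity $Z_t$ is nonnegative, and it is affine and nondecreasing in each $\rho_j(s)$ separately. Hence $Z_t^q$ is convex and nondecreasing in each of them.

Replace the variables $\rho_j(s)$ by $\tilde\rho_j(s)$ one at a time, beginning with the latest round. When replacing $\rho_j(s)$, condition on $\mathcal F_s$, on the other users' samples in round $s$, and on the variables already inserted. This fixes all other arguments and leaves the law of $\rho_j(s)$ given $\mathcal F_s$ unchanged. Thus no replacement decreases the expectation. ∎

The next lemma is the main step. Its proof shows that a walk which survives for a long time in the random environment yields, with high probability, a small shelter.

**Lemma 4.2.** *There is a universal $K$ such that $\|\tilde Z_t\|_{L^q}\le Ke^{-t/(K\tau)}$ for all $0\le t\le k$.*

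*Proof.* Put $T:=\lceil2^{25}\tau\rceil$. First consider a walk started at a time $k'\ge T$ from an arbitrary fixed distribution on $V$. For $r\le T$, define
$$\Pi_r:=\prod_{r'<r}\tilde\rho_{S_{r'}}(k'-1-r'),\qquad\mu_r(j):=\mathbf E[\Pi_r\mathbf 1\{S_r=j\}],\qquad z_r:=\mathbf E[\Pi_r].$$
We claim that
$$\Pr\{z_T>1/2\}\le e^{-q/6}.\tag{4.3}$$

Below, sums over $(j,r)$ run over $V\times\{0,\dots,T-1\}$. Let $\chi_{jr}$ be the indicator of $\tilde\rho_j(k'-1-r)=1/2$. Since $z_r-z_{r+1}=\frac12\sum_j\chi_{jr}\mu_r(j)$ and $z_0=1$, we have $\sum_{j,r}\chi_{jr}\mu_r(j)\le2$. Put
$$\theta_{jr}:=\min\{1,q\mu_r(j)/6\},\qquad\Theta:=\sum_{j,r}\theta_{jr}.$$
Then $\sum_{j,r}\chi_{jr}\theta_{jr}\le q/3$.

The number $\theta_{jr}$ depends only on the variables $\chi_{j'r'}$ with $r'<r$. Moreover, for a fixed $\theta\in[0,1]$,
$$\mathrm E[e^{-\theta\chi_{jr}}]=1-(1-e^{-\theta})/c\le e^{-\theta/(2c)}.$$
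Successive conditioning gives
$$\mathrm E\exp\Big(\frac\Theta{2c}-\sum_{j,r}\chi_{jr}\theta_{jr}\Big)\le1.$$
Hence $\mathrm E[e^{\Theta/(2c)}]\le e^{q/3}$, and Markov's inequality gives $\Pr\{\Theta>cq\}\le e^{-q/6}$.

Now fix a realization with $\Theta\le cq$, and put $A:=\{(j,r):\theta_{jr}=1\}$. Then $|A|\le cq$. Since $\Pi_T\le\Pi_r$,
$$\mathbf E[\Pi_TO_T(A)]\le\sum_{(j,r)\notin A}\mu_r(j)\le\frac6q\,\Theta\le6c.$$
The definition of $\tau$, averaged over the starting user, and $O_t(A)\le O_T(A)$ for $t\le T$ give
$$T\,\mathbf E[(1-1/c)^{O_T(A)}]\le\tau.$$
Suppose that $z_T>1/2$. Apply Jensen's inequality to the probability measure with density $\Pi_T/z_T$ relative to $\mathbf P$. Since $(1-1/c)^c\ge1/4$, we obtain
$$\frac\tau T\ge\mathbf E\big[\Pi_T(1-1/c)^{O_T(A)}\big]\ge z_T(1-1/c)^{6c/z_T}>\frac12\,4^{-12}=2^{-25}.$$
This contradicts the choice of $T$ and proves (4.3).

It follows that
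$$\mathrm E[z_T^q]\le\phi(q):=1-(1-2^{-q})(1-e^{-q/6}).$$
The function $\phi$ is decreasing, $\phi(1)<1$, and $\phi(q)\le2e^{-q/6}$. So there is a universal $\kappa>0$ with $\phi(q)\le e^{-\kappa q}$ for all $q\ge1$.

For $(l+1)T\le k$, the Markov property of the walk shows that $\tilde Z_{(l+1)T}/\tilde Z_{lT}$ is a quantity of the form $z_T$ with $k'=k-lT$. Its starting distribution and $\tilde Z_{lT}$ depend only on the $\tilde\rho_j(s)$ with $s\ge k'$, which are independent of those with $s<k'$. Hence $\mathrm E[\tilde Z_{lT}^q]\le e^{-\kappa ql}$. Since $\tilde Z_t$ is nonincreasing in $t$,
$$\|\tilde Z_t\|_{L^q}\le e^{-\kappa\lfloor t/T\rfloor}.$$
The bound $T\le2^{26}\tau$ completes the proof. ∎

*Proof of Theorem 4.1.* Part (i) follows from Lemmas 4.1 and 4.2 and Minkowski's inequality.

In Example 2.1, we have $\rho_j(s)=\mathbf 1\{\Omega_j(s)=2\}$, and (2.3) gives
$$x_i(k)=M\sum_{t=1}^k\alpha_{k-t}Z_t.\tag{4.4}$$
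Choose $i$ and $A$ attaining $\tau_k(cq)$. Let $\mathcal A$ be the event that $\Omega_j(k-1-r)=2$ for all $(j,r)\in A$. Then
$$\Pr(\mathcal A)\ge(1-1/c)^{cq}\ge4^{-q},\qquad\mathrm E[Z_t\mid\mathcal A]=\mathbf E[(1-1/c)^{O_t(A)}].$$
By Jensen's inequality,
$$\|x_i(k)\|_{L^q}\ge\Pr(\mathcal A)^{1/q}\,\mathrm E[x_i(k)\mid\mathcal A]\ge\tfrac14M\alpha_{k-1}\tau_k(cq).$$
This proves (ii). ∎

### 4.2 Convergence rate analysis for diminishing step sizes

**Proposition 4.1.** *Let $\alpha_{k+1}/\alpha_k\to1$. Under the assumptions of Theorem 4.1(i),*
$$\limsup_{k\to\infty}\ \max_i\frac{\|\mathrm d(x_i(k),X)\|_{L^q}}{M\alpha_k}\le K^2\tau(cq).$$
*If, in addition, the steps are nonincreasing and $W(k)$ does not depend on $k$, then the corresponding lower limit in Example 2.1 is at least $\tau(cq)/4$.*

*Proof.* For each $\epsilon>0$, there is $K_\epsilon$ such that $\alpha_{k-t}/\alpha_k\le K_\epsilon e^{\epsilon t}$ for all $t\le k$. Thus $e^{-k/(K\tau)}/\alpha_k\to0$. By dominated convergence,
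$$\sum_{t=1}^ke^{-t/(K\tau)}\frac{\alpha_{k-t}}{\alpha_k}\to\sum_{t\ge1}e^{-t/(K\tau)}\le K\tau.$$
Theorem 4.1(i) now gives the upper bound. For fixed weights, $\tau_k(s)$ increases to $\tau(s)$, so Theorem 4.1(ii) gives the lower bound. ∎

When $\alpha_{k+1}/\alpha_k\to1$, the same argument applied to (4.4) shows that, in Example 2.1,
$$\mathrm E[x_i(k)]=M\sum_{t=1}^k\alpha_{k-t}(1-1/c)^t\sim(c-1)M\alpha_k.$$
The mean therefore depends on neither $m$ nor the network.

## 5 Concrete networks

The experiment in [11] uses the following *ring of cliques* with $N=16$. Let $m=3N$ with $N\ge3$, and link the users within each set $\{3j+1,3j+2,3j+3,3j+4\}$, with indices modulo $m$. Call the users $3j+1$ *hubs*. A hub has self-weight $2/8$, and every link incident to a hub has weight $1/8$ in both directions. All other links and self-weights have weight $3/8$. Assumption 2.2 holds with $w=1/8$ and $Q=1$.

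**Proposition 5.1.** *Let $c\ge2$ and $s\ge1$.*

(i) *Under Assumption 2.2, $\tau(s)\le c+s/m+(2+K_1)s^{2/3}$.*

(ii) *If $w_{ij}(k)=1/m$ for all $i,j,k$, then $\tau(s)\asymp c+s/m$.*

(iii) *For the ring of cliques, $\tau(s)\asymp c+s^{2/3}+s/m$.*

*Proof.* In the sum $\sum_t(1-1/c)^{O_t(A)}$, the terms with $(S_{t-1},t-1)\notin A$ have distinct positive exponents. They contribute at most $c-1$. Each remaining term is at most one. For any $t_0\ge1$, the expected number of these terms is at most $t_0+s\,h(t_0)$, because $\mathbf P\{S_r=j\}=[\Phi(k,r)]_{ij}\le h(t_0)$ for $r\ge t_0$. Hence
$$\tau(s)\le c+t_0+s\,h(t_0).$$
Taking $t_0:=\lceil s^{2/3}\rceil$ and using Lemma 2.2 proves (i) and the upper bound in (iii). Taking $t_0:=1$ proves the upper bound in (ii).

Sheltering all users for $\lfloor s/m\rfloor$ rounds shows that $\tau(s)\ge\lfloor s/m\rfloor$. Together with $\tau(s)\ge c-1\ge1$, this proves (ii).

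For (iii), give hub $3j+1$ the position $2j$, and give users $3j+2$ and $3j+3$ the position $2j+1$, modulo $2N$. Conditionally on the past, each increment of the walk's position is symmetric and lies in $\{-2,\dots,2\}$. The accumulated displacement is thus a martingale whose variance at time $t$ is at most $4t$. By Kolmogorov's inequality, it stays within $4\sqrt t$ up to time $t$ with probability at least $3/4$.

For $t\ge1$, at most $18\sqrt t$ users have positions within $4\sqrt t$ of the starting position. Sheltering them for $t$ rounds gives a set $A$ with
$$|A|\le18t^{3/2},\qquad\mathbf P\{O_t(A)=0\}\ge3/4.\tag{5.1}$$
Hence $\tau(s)\ge\frac34\lfloor(s/18)^{2/3}\rfloor$. Combined with the two previous lower bounds, this proves (iii). ∎

Propositions 4.1 and 5.1 give the following.

**Corollary 5.1.** *Suppose that Assumptions 2.1–2.3 and (R2) hold with $c\ge2$, and that $\alpha_{k+1}/\alpha_k\to1$. There is $K_2$, depending only on $w$ and $Q$, such that both algorithms satisfy, for all $q\ge1$,*
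$$\limsup_{k\to\infty}\ \max_i\frac{\|\mathrm d(x_i(k),X)\|_{L^q}}{M\alpha_k}\le K_2\Big(c+(cq)^{2/3}+\frac{cq}m\Big).$$
*If the steps are also nonincreasing, Example 2.1 on the ring of cliques attains the right-hand side up to a universal constant factor, for all $c\ge2$, $q\ge1$, and $N\ge3$.*

The middle term is the largest of the three when $\sqrt c\le q\le m^3/c$. It is absent on the complete graph with uniform weights.

The exponent $2/3$ is also optimal for confidence bounds. Let $0<\varepsilon\le1/e$ and $q:=\log(1/\varepsilon)$. Under the assumptions of Corollary 5.1, Markov's inequality shows that, for each $i$ and each sufficiently large $k$, with probability at least $1-\varepsilon$,
$$\mathrm d(x_i(k),X)\le2eK_2M\alpha_k\Big(c+\big(c\log\tfrac1\varepsilon\big)^{2/3}+\frac cm\log\tfrac1\varepsilon\Big).$$
Conversely, consider Example 2.1 on the ring of cliques with nonincreasing steps. Put $t:=\lfloor(c\log_4(1/\varepsilon)/18)^{2/3}\rfloor$, suppose that $1\le t\le k$, and take $A$ from (5.1). With probability at least $4^{-|A|/c}\ge\varepsilon$, we have $\Omega_j(k-1-r)=2$ for all $(j,r)\in A$. On that event, (4.4) gives $x_i(k)\ge\frac34M\alpha_{k-1}t$.

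## 6 Conclusion and future work

Under the stated assumptions, the distributed random projected proximal and subgradient algorithms have the same worst-case almost sure feasibility rate, namely $M\alpha_k\log k/(m\log(c/(c-1)))$. For problems with sharp minima, this is also the worst-case rate for the distance to the solution set. The rate does not depend on the topology. The topology instead governs the higher moments of the feasibility error, which under (R2) with $c\ge2$ are described by the confinement time $\tau$.

Two questions remain. One is to characterize the moments under the collective condition (R1), where a violated constraint may be known to only a few users. The other is to find the exact almost sure rate of the distance to the solution set when (2.1) is replaced by a weaker growth condition.

## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
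2. Ben-Ari, I.: Large deviations for partition functions of directed polymers in an IID field. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques **45**, 770–792 (2009)
3. Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM Journal on Control and Optimization **31**, 1340–1359 (1993)
4. Chakraborty, A., Nedić, A.: Randomized feasibility methods for constrained optimization with adaptive step sizes. arXiv:2601.20076 (2026)
5. Comets, F.: Directed Polymers in Random Environments. Lecture Notes in Mathematics 2175. Springer (2017)
6. Donsker, M.D., Varadhan, S.R.S.: On the number of distinct sites visited by a random walk. Communications on Pure and Applied Mathematics **32**, 721–747 (1979)
7. Erdős, P., Rényi, A.: On a new law of large numbers. Journal d'Analyse Mathématique **23**, 103–111 (1970)
8. Hajek, B.: Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability **14**, 502–525 (1982)
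9. Harel, M., Mousset, F., Samotij, W.: Upper tails via high moments and entropic stability. Duke Mathematical Journal **171**, 2089–2192 (2022)
10. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**, 13–30 (1963)
11. Iiduka, H.: Almost sure convergence of random projected proximal and subgradient algorithms for distributed nonsmooth convex optimization. arXiv:1510.07107 (2015)
12. Law, K.J.H., Walton, N., Yang, S.: Exponential concentration in stochastic approximation. arXiv:2208.07243 (2022)
13. Lee, S., Nedić, A.: Distributed random projection algorithm for convex optimization. IEEE Journal of Selected Topics in Signal Processing **7**, 221–229 (2013)
14. Nash, J.: Continuity of solutions of parabolic and elliptic equations. American Journal of Mathematics **80**, 931–954 (1958)
15. Necoara, I., Singh, N.K.: Stochastic subgradient for composite optimization with functional constraints. arXiv:2204.08204 (2022)
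16. Nedić, A.: Random algorithms for convex minimization problems. Mathematical Programming **129**, 225–253 (2011)
17. Nedić, A., Olshevsky, A., Ozdaglar, A., Tsitsiklis, J.N.: On distributed averaging algorithms and quantization effects. IEEE Transactions on Automatic Control **54**, 2506–2517 (2009)
18. Patrascu, A., Necoara, I.: Nonasymptotic convergence of stochastic proximal point algorithms for constrained convex optimization. arXiv:1706.06297 (2017)
19. Wang, M., Bertsekas, D.P.: Stochastic first-order methods with random constraint projection. SIAM Journal on Optimization **26**, 681–717 (2016)
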